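# Iterated fractional Tikhonov regularization with optimal constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonstationary iterated weighted and fractional Tikhonov methods of Bianchi, Buccini, Donatelli and Serra-Capizzano depend on a sequence of regularization parameters and a sequence of exponents. We construct explicit sequences, independent of the problem, for which both iterations attain the minimax error up to a factor $1+o(1)$ as the noise level $\delta$ tends to zero. This holds, with a-priori stopping, for every compact operator with infinite dimensional range and every source condition of finite order. With the discrepancy principle at level $\tau\delta$, $\tau>1$, the worst case error is asymptotic to the modulus of continuity at $(1+\tau)\delta$. For operators with dense range $\tau=1$ is allowed, and then no method of optimal order for all Hölder conditions has a smaller constant. When consecutive singular values have bounded ratios we prove three further results. The error formula for the discrepancy principle is an exact equality for small $\delta$. Bounded exponents force the constant to grow with the smoothness. Finally, a single explicit condition on the two sequences is necessary and sufficient for a convergent iteration to be of optimal order.

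## 1 Introduction

Let $K:\mathcal X\to\mathcal Y$ be a compact linear operator between real or complex Hilbert spaces, with infinite dimensional range and scaled so that $\|K\|=1$. The task is to recover the minimal norm solution $x^\dagger$ of
$$Kx=y \tag{1.1}$$
from data $y^\delta$ such that
$$\|y^\delta-y\|\le\delta. \tag{1.2}$$
If $x^\dagger$ is known to lie in a symmetric set $M$, no method can guarantee an error below the modulus of continuity
$$\omega(\delta)=\sup\{\|x\|:\ x\in M,\ \|Kx\|\le\delta\}. \tag{1.3}$$
For the Hölder set $\mathcal X_{\nu,\rho}=\{(K^*K)^{\nu/2}w:\|w\|\le\rho\}$, the interpolation inequality gives
$$\omega(\delta)\le\rho^{\frac1{\nu+1}}\delta^{\frac\nu{\nu+1}}, \tag{1.4}$$
with equality whenever $(\delta/\rho)^{1/(\nu+1)}$ is a singular value of $K$; see [3]. A method is of *optimal order* on $\mathcal X_{\nu,\rho}$ if its worst case error is $O(\delta^{\nu/(\nu+1)})$.

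Weighted Tikhonov regularization [6] and fractional Tikhonov regularization [9] are of optimal order only for a bounded range of $\nu$. Bianchi, Buccini, Donatelli and Serra-Capizzano [1] iterated the two methods. They proved that a fixed number of steps, with an a-priori parameter, gives optimal order in a range of $\nu$ proportional to that number. They also introduced nonstationary versions, NSIWT and NSIFT, in which the parameter and the exponent change at every step. For these they obtained rates with exact data, and convergence without rates for noisy data. Operator-dependent seminorms were added in [2].

For classical nonstationary iterated Tikhonov regularization, Hanke and Groetsch [5] proved optimal order with an a-posteriori stopping rule, under a growth condition on the parameters. That condition is also used in the recent analysis of rational Krylov methods [8]. Order optimal bounds for the discrepancy principle under general source conditions are given in [11].

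The study of best constants goes back to Melkman and Micchelli [10] and Vainikko [14]. Schröter and Tautenhahn [12] obtained the constant $1$ in (1.4) by tuning the exponent and the parameter of a method to the source set, and general source sets are treated in [13]. These results concern a-priori parameters.

In this paper we pass from optimal order to optimal constants, with one fixed iteration for all source sets of finite order. The main result, Theorem 15, concerns NSIWT and NSIFT with the explicit sequences of Definition 11. It states that the worst case error is
$$(1+o(1))\,\omega(\delta)\qquad\text{and}\qquad(1+o(1))\,\omega((1+\tau)\delta)$$
for the best a-priori stopping index and for the discrepancy principle, respectively. Here $\tau>1$, or $\tau=1$ if $K$ has dense range. The discrepancy principle uses no information on the source set. With $\tau=1$ its constant on $\mathcal X_{\nu,\rho}$ is $2^{\nu/(\nu+1)}$ for all $\nu$ at once. No method of optimal order for all $\nu$, linear or not, has a smaller constant (Corollary 17).

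Some of our statements require
$$\sigma_{m+1}\ge\kappa\sigma_m\quad\text{for all }m\text{ and some }\kappa\in(0,1), \tag{H}$$
where $\sigma_m$ are the singular values of $K$. This covers $\sigma_m\asymp m^{-a}$ and $\sigma_m\asymp e^{-am}$. Under (H), the error of the discrepancy principle equals $\omega((1+\tau)\delta)$ exactly for small $\delta$. Under (H) we also show that unbounded exponents, which were first allowed in [1], cannot be avoided. In particular, classical iterated Tikhonov regularization loses a factor of at least $c\sqrt\nu$ for every choice of parameters and stopping rule (Theorem 9).

The construction makes the iteration approach the modified spectral cut-off filter $\min\{1,b\sigma^2\}$. That filter, which is defined through the singular value expansion, and its a-priori optimality are known; cf. [13, 14] and also [4, 7]. To our knowledge, its realization by a Tikhonov type iteration and the exact analysis of the discrepancy principle are new.

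Section 2 fixes the notation. Section 3 deals with arbitrary sequences and, under (H), characterizes those of optimal order. Section 4 proves the saturation of the constant for bounded exponents. Section 5 contains the construction and the main theorem. One lemma is proved in Appendix A.

## 2 Preliminaries

Let $(\sigma_m;v_m,u_m)$ be the singular value expansion of $K$, with $1=\sigma_1\ge\sigma_2\ge\dots>0$, and let $Q$ be the orthogonal projector onto $\overline{R(K)}$. Under (H), each interval $[\kappa t,t]$ with $0<t\le1$ contains a singular value. The letter $c$ denotes positive constants.

**Definition 1** ([1]). Let $\alpha_n>0$, $r_n\ge0$, $\gamma_n\ge1/2$ and $x_0^\delta=0$. The *NSIWT* method is
$$\big[(K^*K)^{\frac{r_n+1}2}+\alpha_nI\big]x_n^\delta=(K^*K)^{\frac{r_n-1}2}K^*y^\delta+\alpha_nx_{n-1}^\delta,$$
and the *NSIFT* method is
$$(K^*K+\alpha_nI)^{\gamma_n}(x_n^\delta-x_{n-1}^\delta)=(K^*K)^{\gamma_n-1}K^*(y^\delta-Kx_{n-1}^\delta).$$
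We write $x_n^\delta=R_ny^\delta$ and $x_n=R_ny$. The *degree* of step $n$ is $d_n=r_n+1$ for NSIWT and $d_n=2\max\{1,\gamma_n\}$ for NSIFT.

Unless one of them is named, all statements apply to both methods. The filter function of $R_n$ is $1-p_n$, where $p_0=1$ and
$$p_n(\sigma)=\prod_{k=1}^n\frac1{1+q_k(\sigma)},\qquad q_k(\sigma)=\frac{\sigma^{r_k+1}}{\alpha_k}\quad\text{or}\quad q_k(\sigma)=\frac1{(1+\alpha_k/\sigma^2)^{\gamma_k}-1},$$
respectively. On $(0,\infty)$,
$$q_k(\sigma)/\sigma\ \text{ is nondecreasing},\qquad q_k(\sigma)/\sigma^{d_k}\ \text{ is nonincreasing}. \tag{2.1}$$
For NSIWT this is clear. For NSIFT we have $\sigma q_k'/q_k=2\gamma_k(1-u)/(1-u^{\gamma_k})$ with $u=\sigma^2/(\sigma^2+\alpha_k)$, and this lies between $2$ and $2\gamma_k$.

We use the coefficients
$$f_m=\langle x^\dagger,v_m\rangle,\quad \xi_m=\langle y^\delta-y,u_m\rangle,\quad \eta_m=\sigma_mf_m+\xi_m,\quad h_m=\langle x_n^\delta-x^\dagger,v_m\rangle.$$
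In computations with a single coefficient we drop $m$ and put $p=p_n(\sigma)$. Then
$$\sigma h=(1-p)\xi-p\sigma f=\xi-p\eta. \tag{2.2}$$
Expanding the square gives
$$|h|^2=p|f|^2+\frac{1-p}{\sigma^2}\big(|\xi|^2-p|\eta|^2\big). \tag{2.3}$$
Moreover,
$$\|y^\delta-Kx_n^\delta\|^2=\|(I-Q)y^\delta\|^2+\sum_mp_n(\sigma_m)^2|\eta_m|^2,\qquad \delta^2\ge\|(I-Q)y^\delta\|^2+\sum_m|\xi_m|^2. \tag{2.4}$$

The *discrepancy principle* stops at
$$n_\tau=\min\{n\ge0:\ \|y^\delta-Kx_n^\delta\|\le\tau\delta\},$$
and $D_\tau$ denotes the resulting method. If $p_n\to0$ pointwise, (2.4) shows that $n_\tau$ is finite for $\tau>1$, and also for $\tau=1$ when $K$ has dense range.

By a *method* we mean any family $T=\{T_\delta\}$ of maps $\mathcal Y\to\mathcal X$. We set
$$\Delta(\delta,M,T)=\sup\|T_\delta y^\delta-x^\dagger\|,\qquad E(\delta,M)=\sup\,\inf_{n\ge0}\|x_n^\delta-x^\dagger\|,$$
with both suprema over $x^\dagger\in M$ and $\|y^\delta-Kx^\dagger\|\le\delta$. The quantity $E$ bounds from below the worst case error of every stopping rule.

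**Definition 2.** A *source function of finite order* is a nondecreasing $\varphi:(0,\infty)\to(0,\infty)$ with $\varphi(0+)=0$, such that $\varphi(\sigma)/\sigma^N$ is nonincreasing for some $N>0$. Its source set is
$$\mathcal X_\varphi=\Big\{\sum_mf_mv_m:\ \sum_m|f_m|^2/\varphi(\sigma_m)^2\le1\Big\}.$$

The choice $\varphi(\sigma)=\rho\sigma^\nu$ gives $\mathcal X_{\nu,\rho}$. The logarithmic functions $\rho\log^{-a}(e+1/\sigma)$, $a>0$, are also included. From now on $\omega$ is the modulus (1.3) of $\mathcal X_\varphi$, and
$$\Phi(\theta)=\sup_m\varphi(\sigma_m)^2(1-\theta\sigma_m^2)_+,\qquad\theta\ge0.$$
The next lemma is a standard duality formula, cf. [10, 13].

**Lemma 3.** *For each $\delta>0$ there is $\theta_\delta\ge0$ such that*
$$\omega(\delta)^2=\Phi(\theta_\delta)+\theta_\delta\delta^2,$$
*and $\theta_\delta\to\infty$ as $\delta\to0$. Under (H), $\Phi(\theta)\ge c\,\varphi(\theta^{-1/2})^2$ for all $\theta\ge1$.*

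*Proof.* For $x\in\mathcal X_\varphi$ we have $\|x\|^2-\theta\|Kx\|^2\le\Phi(\theta)$. Hence $\omega(\delta)^2\le\Phi(\theta)+\theta\delta^2$ for every $\theta\ge0$.

The function $W(t)=\omega(\sqrt t)^2$ is nondecreasing. It is also concave, since the objective and the constraints are linear in the numbers $|f_m|^2$. Let $\theta_\delta\ge0$ be a supergradient of $W$ at $\delta^2$. Then
$$\|x\|^2-\theta_\delta\|Kx\|^2\le W(\delta^2)-\theta_\delta\delta^2\qquad\text{for all }x\in\mathcal X_\varphi.$$
Taking $x=0$ and $x=\varphi(\sigma_m)v_m$ gives the reverse inequality.

The function $\Phi$ is positive and nonincreasing, and $\Phi(\theta)\le\varphi(\theta^{-1/2})^2\to0$ as $\theta\to\infty$. Thus $\omega(\delta)\to0$, and $\Phi(\theta_\delta)\le\omega(\delta)^2$ forces $\theta_\delta\to\infty$. Under (H), put $t=\theta^{-1/2}$. A singular value in $[\kappa t/2,t/2]$ gives $\Phi(\theta)\ge\frac34(\kappa/2)^{2N}\varphi(t)^2$. ∎

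## 3 Nonstationary iterations with arbitrary sequences

### 3.1 Convergence analysis

The two sequences act through a single scale.

**Definition 4.** For $n\ge1$ let $S_n=\sum_{k=1}^nq_k$, and let $s_n>0$ be the unique solution of $S_n(s_n)=1$.

The sequence $s_n$ is strictly decreasing. We shall consider the condition
$$\inf_n s_{n+1}/s_n>0. \tag{G}$$

**Lemma 5.** *Let $n\ge1$.*

1. *$1-p_n(\sigma)\le\sigma/s_n$ for all $\sigma>0$. Hence $\|R_n\|\le1/s_n$.*
2. *$p_n(\sigma)\ge1/e$ for $\sigma\le s_n$, and $p_n(\sigma)\le(1+\sigma/s_n)^{-1}\le1/2$ for $\sigma\ge s_n$.*
3. *If $s_n\to0$ and (G) holds, then $\sigma^\nu p_n(\sigma)\le c_\nu s_n^\nu$ for every $\nu>0$ and $0<\sigma\le1$.*

*Proof.* By (2.1), $S_n(\sigma)\le\sigma/s_n$ for $\sigma\le s_n$, and the opposite inequality holds for $\sigma\ge s_n$. Since $1+S_n\le1/p_n\le e^{S_n}$, (1) and (2) follow.

For (3), suppose that $s_k\ge2s_l$. Then $S_k(s_l)\le1/2$, so $\sum_{k<i\le l}q_i(s_l)\ge1/2$. Therefore
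$$p_l(\sigma)\le(2s_l/\sigma)\,p_k(\sigma). \tag{3.1}$$
This follows from (2.1) if $\sigma\ge s_l$, and is trivial otherwise.

Let $g$ be the infimum in (G), fix an integer $L\ge\nu$, and assume $(2/g)^Ls_n\le s_1$. Put $n_0=n$ and, for $i<L$, let $n_{i+1}$ be the largest $k$ with $s_k\ge2s_{n_i}$. Maximality gives $s_{n_{i+1}}\le(2/g)s_{n_i}$, so all these indices exist. Applying (3.1) $L$ times yields $p_n(\sigma)\le(cs_n/\sigma)^L$. A larger $c$ covers the finitely many remaining $n$, because $\sigma\le1$. Finally, $p_n\le p_n^{\nu/L}$. ∎

**Proposition 6.** *We have $x_n\to x^\dagger$ for every $x^\dagger$ if and only if $s_n\to0$. In that case $\delta_n/s_n\to0$ is sufficient for $\Delta(\delta_n,\{x^\dagger\},R_n)\to0$, and under (H) it is also necessary.*

*Proof.* If $s_n\to0$, then $p_n\to0$ pointwise by Lemma 5(2), and dominated convergence applies. Otherwise some $\sigma_m$ lies below all $s_n$, and convergence fails for $x^\dagger=v_m$. Next,
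$$\delta\|R_n\|\le\Delta(\delta,\{x^\dagger\},R_n)\le\|x_n-x^\dagger\|+\delta/s_n.$$
Under (H) and for large $n$, a singular value in $[s_n,s_n/\kappa]$ shows that $\|R_n\|\ge\kappa/(2s_n)$. ∎

### 3.2 Optimal order for perturbed data

**Theorem 7.** *Let $s_n\to0$ and $\tau>1$. Condition (G) implies each of the following statements.*

- *(a) $D_\tau$ is of optimal order on $\mathcal X_{\nu,\rho}$ for all $\nu,\rho>0$.*
- *(b) $\Delta(\delta,\{x^\dagger\},D_\tau)\to0$ as $\delta\to0$, for every $x^\dagger$.*
- *(c) $E(\delta,\mathcal X_{\nu,\rho})=O(\delta^{\nu/(\nu+1)})$ for some $\nu,\rho>0$.*

*Under (H), each of them is equivalent to (G).*

*Proof.* Assume (G) and let $n=n_\tau$. The residual norms for exact and noisy data differ by at most $\delta$. Hence
$$\|K(x^\dagger-x_n)\|\le(\tau+1)\delta,\qquad (\tau-1)\delta\le\|K(x^\dagger-x_{n-1})\|\quad\text{if }n\ge1. \tag{3.2}$$
The propagated noise $\|x_n^\delta-x_n\|$ vanishes for $n=0$ and is at most $\delta/s_n$ otherwise. By Lemma 5(3) and (G),
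$$\sigma^\mu p_{k-1}(\sigma)\le c_\mu s_k^\mu\qquad(k\ge1,\ \mu>0,\ 0<\sigma\le1). \tag{3.3}$$

If $x^\dagger\in\mathcal X_{\nu,\rho}$, then $x^\dagger-x_n\in\mathcal X_{\nu,\rho}$, so $\|x^\dagger-x_n\|\le c\delta^{\nu/(\nu+1)}$ by (1.4) and (3.2). For $n\ge1$, (3.2) and (3.3) give $\delta\le cs_n^{\nu+1}$, that is, $\delta/s_n\le c\delta^{\nu/(\nu+1)}$. This proves (a), and hence (c).

For arbitrary $x^\dagger$ and every $t>0$,
$$\|x^\dagger-x_n\|^2\le\sum_{\sigma_m\le t}|f_m|^2+(\tau+1)^2\delta^2/t^2,$$
so this term tends to zero with $\delta$. The numbers $\chi_k=\|K(x^\dagger-x_{k-1})\|/s_k$ tend to zero by dominated convergence and (3.3) with $\mu=1,2$. By (3.2), for $n\ge1$ and every $L$,
$$\delta/s_n\le\max\Big\{\delta/s_L,\ (\tau-1)^{-1}\sup_{k>L}\chi_k\Big\}.$$
This proves (b).

Now assume (H) and suppose that (G) fails. Choose $n_i\to\infty$ with $s_{n_i-1}/s_{n_i}\to\infty$, and singular values
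$$t_i\in[\kappa s_{n_i-1},s_{n_i-1}],\qquad t_i'\in[s_{n_i},s_{n_i}/\kappa].$$
Passing to a subsequence, we may assume $t_i\ge4^it_i'$ and $t_i'>t_{i+1}$. By Lemma 5(2),
$$p_n(t_i)\ge1/e\quad(n<n_i),\qquad p_n(t_i')\le1/2\quad(n\ge n_i). \tag{3.4}$$

For any two singular triples $(\sigma;v,u)$ and $(\sigma';v',u')$, possibly equal, the choice $x^\dagger=\rho\sigma^\nu v$, $y^\delta=y-\delta u'$ shows that
$$E(\delta,\mathcal X_{\nu,\rho})\ge\inf_n\max\Big\{\rho\sigma^\nu p_n(\sigma),\ \delta\,\frac{1-p_n(\sigma')}{\sigma'}\Big\}. \tag{3.5}$$
Take $\sigma=t_i$, $\sigma'=t_i'$ and $\delta=\rho t_i^\nu t_i'$. Then (3.4) gives
$$E(\delta,\mathcal X_{\nu,\rho})\ge\rho t_i^\nu/e=e^{-1}(t_i/t_i')^{\frac\nu{\nu+1}}\rho^{\frac1{\nu+1}}\delta^{\frac\nu{\nu+1}}.$$
So (c) fails, and with it (a).

Finally, let $v^{(i)}$ be a right singular vector for $t_i$, and put $x^\dagger=\sum_i2^{-i}v^{(i)}$. Add noise of size $\delta_i=2^{-i}t_i/(3\tau)$ along a left singular vector for $t_i'$. For $n<n_i$ the residual norm is at least $2^{-i}t_i/e>\tau\delta_i$. Thus $n_\tau\ge n_i$, and the error is at least $\delta_i/(2t_i')\ge2^i/(6\tau)$. So (b) fails. ∎

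**Remark 8.** We apply the criterion to sequences considered in [1].

(i) For NSIWT with $r_n=r$ we have $s_n=\beta_n^{-1/(r+1)}$, where $\beta_n=\sum_{k\le n}\alpha_k^{-1}$. Then (G) is the Hanke–Groetsch condition $\alpha_n^{-1}\le c\beta_{n-1}$. For $r=1$, its sufficiency for optimal order is due to [5].

(ii) For NSIWT with $\alpha_n=1/n!$ and $r_n=\lambda n$, $\lambda>0$, put $\sigma^\lambda=u/n$ with $u$ fixed. Then $S_n(\sigma)=\sigma\sum_{k\le n}k!\,(u/n)^k$. If $u>e$, the last term grows exponentially. If $u<e$, the sum is bounded, because its terms are log-convex in $k$ and so are largest at $k=1$ or $k=n$. Hence $s_n\sim(e/n)^{1/\lambda}$. Condition (G) holds although the Hanke–Groetsch condition fails. Proposition 6 requires only $\delta_nn^{1/\lambda}\to0$, where [1, Section 6.2] requires $\delta_nn!\to0$.

(iii) For NSIFT with $\alpha_n=1/n!$ and $\gamma_n=n/2$, the bound $q_n(\sigma)\ge(e^{\alpha_n\gamma_n/\sigma^2}-1)^{-1}$ gives $s_n^2\le1/(n-1)!$. Bernoulli's inequality gives $q_k(\sigma)\le2(k-1)!\,\sigma^2$ for $k\ge2$, whence $1\le o(1)+4(n-1)!\,s_n^2$. So $s_n^2\asymp1/(n-1)!$ and (G) fails. Under (H), this iteration with the discrepancy principle diverges for some $x^\dagger$ as $\delta\to0$.

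## 4 Saturation results

Under (G) the order does not saturate. The constant, however, deteriorates with $\nu$ whenever the exponents are bounded.

**Theorem 9** (Saturation of the constant). *Assume (H) and $d_n\le d$ for all $n$. For every sequence $\{\alpha_n\}$, all $\nu\ge1$, $\rho>0$, and all sufficiently small $\delta$,*
$$E(\delta,\mathcal X_{\nu,\rho})\ge\frac{\kappa^2}{12}\,\nu^{1/d}\,\rho^{\frac1{\nu+1}}\delta^{\frac\nu{\nu+1}}.$$

*Proof.* Put $\ell_n=-\log p_n=\sum_{k\le n}\log(1+q_k)$. Since $\log(1+q)/q$ decreases in $q$, (2.1) shows that $\ell_n(\sigma)/\sigma^d$ is nonincreasing.

Let $t=(\delta/\rho)^{1/(\nu+1)}\le\kappa^2e^{-2}$, and note that $\rho t^\nu=\delta/t=\rho^{1/(\nu+1)}\delta^{\nu/(\nu+1)}$. Choose a singular value $\sigma\in[e^2t,e^2t/\kappa]$, put $a=\sigma\nu^{-1/d}\le\sigma$, and choose a singular value $\sigma'\in[a,a/\kappa]$.

If $\ell_n(a)\le1$, then $\ell_n(\sigma)\le\nu$, so
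$$\rho\sigma^\nu p_n(\sigma)\ge e^\nu\rho t^\nu\ge\nu^{1/d}\rho t^\nu.$$
If $\ell_n(a)>1$, then $p_n(\sigma')\le1/e$, so
$$\delta\,\frac{1-p_n(\sigma')}{\sigma'}\ge(1-e^{-1})e^{-2}\kappa^2\nu^{1/d}\,\frac\delta t.$$
Since $(1-e^{-1})e^{-2}>1/12$, the claim follows from (3.5). ∎

**Remark 10.** The power $\nu^{1/d}$ is sharp for NSIWT. With $\alpha_n=1$ and $r_n=d-1$ we have $s_n=n^{-1/d}$, and $\sigma^\nu p_n(\sigma)\le\sigma^\nu e^{-n\sigma^d/2}\le(\nu/n)^{\nu/d}$ on $(0,1]$. For $t\le1$, stopping at $n=\lceil\nu t^{-d}\rceil$ gives an error of at most $3\nu^{1/d}\rho t^\nu$.

## 5 Nonstationary iterations with optimal constants

### 5.1 The sequences

We group the steps into sweeps. The steps of degree $2l$ will build up the term $z^l/l$ in the power series of $-\log(1-z)$.

**Definition 11.** Let $0=b_0<b_1<b_2<\dots$ be real numbers and let $M_j$ be positive integers, such that
$$b_j\to\infty,\qquad M_j\to\infty,\qquad 2^{M_j}(1-b_{j-1}/b_j)\to0. \tag{5.1}$$
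Sweep $j$ consists of the steps $(j,1),\dots,(j,M_j)$, in this order, and the sweeps $j=1,2,\dots$ are performed consecutively. With
$$a_{j,l}=\frac{b_j^l-b_{j-1}^l}{l},$$
step $(j,l)$ uses
$$r=2l-1,\quad\alpha=a_{j,l}^{-1}\quad\text{(NSIWT)},\qquad\qquad\gamma=l,\quad\alpha=a_{j,l}^{-1/l}\quad\text{(NSIFT)}.$$

One admissible choice is $b_j=j$, $M_j=\lceil\log_4(j+1)\rceil$. Only integer powers of $K^*K$ occur, so no singular value expansion is needed to run the iteration.

For the rest of the paper the sequences are those of Definition 11. If step $n$ belongs to sweep $j$, we write
$$b=b(n)=b_j,\qquad z=b\sigma^2,$$
and we set $b(0)=0$. The following lemma is proved in Appendix A.

**Lemma 12.**

1. *$(1-z)_+\le p_n(\sigma)\le(1+z)^{-1}$ for all $n$ and $\sigma$.*
2. *For every $A>0$, and for both $k=n$ and $k=n-1$,*
$$\sup_{\sigma>0}\,(1+z)^A\,|p_k(\sigma)-(1-z)_+|\to0\qquad(n\to\infty).$$
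3. *For all large $n$, we have $z\,p_{n-1}(\sigma)^2\le p_n(\sigma)(1-p_n(\sigma))$ whenever $z\le2$.*

Define
$$w_n(\sigma)=\begin{cases}p_n(\sigma),&z\le2,\\ p_n(\sigma)+2z\,p_{n-1}(\sigma)^2,&z>2.\end{cases}$$
By Lemma 12(2), for every $A>0$,
$$\sup_{z\ge1}z^Aw_n(\sigma)\to0\qquad(n\to\infty). \tag{5.2}$$
In particular $w_n\le1$ for large $n$.

### 5.2 Analysis of convergence for perturbed data

We do not split the error into approximation error and propagated noise, since that would lose the constant. Each of the two inequalities defining $n_\tau$ is instead combined with the squared error, one coefficient at a time. The first lemma handles an early stop and the second a late one.

**Lemma 13.** *Let $\tau\ge1$ and $\theta>0$. If $\|y^\delta-Kx_n^\delta\|\le\tau\delta$ and $b(n)\le(1+\tau)\theta$, then*
$$\|x_n^\delta-x^\dagger\|^2\le\sum_m(1-\theta\sigma_m^2)_+|f_m|^2+\theta(1+\tau)^2\delta^2.$$

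*Proof.* Put $u=\theta\sigma^2$. By (2.4) it suffices to prove, for each coefficient,
$$|h|^2\le(1-u)_+|f|^2+\theta(1+\tau)\big(|\xi|^2+p^2|\eta|^2/\tau\big). \tag{5.3}$$
Let $\zeta=\xi+p\eta/\tau$. By (2.2), the last term in (5.3) equals
$$\theta|\xi-p\eta|^2+\theta\tau|\zeta|^2=u|h|^2+\theta\tau|\zeta|^2.$$
So (5.3) holds if $u\ge1$. If $u<1$, it is equivalent to $(1-u)(|h|^2-|f|^2)\le\theta\tau|\zeta|^2$. Now
$$\begin{aligned}\sigma^2(|h|^2-|f|^2)&=|\xi-p\eta|^2-|\eta-\xi|^2\\&=(1-p)\Big(2\operatorname{Re}(\bar\eta\zeta)-(1+p+2p/\tau)|\eta|^2\Big)\le\frac{1-p}{1+p+2p/\tau}\,|\zeta|^2.\end{aligned}$$
It is therefore enough that $(1-u)(1-p)\le u(\tau+\tau p+2p)$, which is the same as
$$1-p\le u(1+\tau)(1+p).$$
This holds because $1-p\le z\le(1+\tau)u$ by Lemma 12(1). ∎

**Lemma 14.** *There is $n_0$, depending only on the sequences, with the following property. If $n\ge n_0$ and $\|y^\delta-Kx_{n-1}^\delta\|\ge\delta$, then*
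$$\|x_n^\delta-x^\dagger\|^2\le\sum_mw_n(\sigma_m)|f_m|^2.$$

*Proof.* By (2.4), $\sum_m\big(p_{n-1}(\sigma_m)^2|\eta_m|^2-|\xi_m|^2\big)\ge0$. Writing $\tilde p=p_{n-1}(\sigma)$, it therefore suffices to bound
$$J=|h|^2+b\big(\tilde p^2|\eta|^2-|\xi|^2\big)$$
by $w_n(\sigma)|f|^2$. By (2.3),
$$J=p|f|^2-b\Big(1-\frac{1-p}z\Big)|\xi|^2+b\Big(\tilde p^2-\frac{p(1-p)}z\Big)|\eta|^2.$$
If $z\le2$, the last two terms are nonpositive by Lemma 12(1) and (3). If $z>2$, then $\tilde p\le1/2$ for large $n$ by Lemma 12(2), and so
$$J\le p|f|^2-\tfrac b2|\xi|^2+2b\tilde p^2\big(|\xi|^2+\sigma^2|f|^2\big)\le(p+2z\tilde p^2)|f|^2.\qquad∎$$

**Theorem 15.** *Consider NSIWT or NSIFT with the sequences of Definition 11. Let $K$ be any compact operator with infinite dimensional range and $\|K\|=1$, and let $\varphi$ be any source function of finite order. Let $\tau>1$, or let $\tau=1$ and $K$ have dense range. Then, as $\delta\to0$:*

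1. *$\displaystyle\inf_n\Delta(\delta,\mathcal X_\varphi,R_n)=(1+o(1))\,\omega(\delta)$, while $\Delta(\delta,\mathcal X_\varphi,T)\ge\omega(\delta)$ for every method $T$.*
2. *$\Delta(\delta,\mathcal X_\varphi,D_\tau)=(1+o(1))\,\omega((1+\tau)\delta)$.*
3. *Under (H), $\Delta(\delta,\mathcal X_\varphi,D_\tau)=\omega((1+\tau)\delta)$ for all sufficiently small $\delta$.*

*Proof.* We start with the lower bounds. Let $x\in\mathcal X_\varphi$. If $\|Kx\|\le\delta$, the datum $y^\delta=0$ is admissible for both $x$ and $-x$. Every method then has error at least $\|x\|$ for one of them. If $\|Kx\|\le(1+\tau)\delta$, the datum $y^\delta=\frac\tau{1+\tau}Kx$ is admissible for $x$. It gives $n_\tau=0$, and the error is $\|x\|$.

For the upper bounds, put $\bar\delta=\delta$ in (1) and $\bar\delta=(1+\tau)\delta$ in (2) and (3). Let $\theta=\theta_{\bar\delta}$ and $t=\theta^{-1/2}$. By Lemma 3,
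$$\omega(\bar\delta)^2=\Phi(\theta)+\theta\bar\delta^2,\qquad\theta\to\infty.$$
Every sequence $\delta\to0$ has a subsequence along which $\Phi(\theta)/\varphi(t)^2$ is either bounded away from zero or tends to zero. It suffices to treat these two cases. All estimates below are uniform in $x^\dagger\in\mathcal X_\varphi$ and in the noise. Note that $b(n)\ge\theta$ forces $n\to\infty$ uniformly.

*Case I: $\varphi(t)^2\le c\,\Phi(\theta)$.* If $b\ge\theta$, then $(\sigma/t)^2\le z$, and Definition 2 gives
$$\varphi(\sigma)^2\le c\,\Phi(\theta)\max\{1,z^N\}. \tag{5.4}$$

For (1), take the first $n$ with $b(n)\ge\theta$. Then $b/\theta\to1$ by (5.1). By (2.3) and Lemma 12(1), $|h|^2\le p|f|^2+b|\xi|^2$. Using Lemma 12(2) and (5.4),
$$\|x_n^\delta-x^\dagger\|^2\le\sup_m\varphi(\sigma_m)^2p_n(\sigma_m)+b\delta^2\le\Phi(b)+o(\Phi(\theta))+b\delta^2.$$
Since $\Phi(b)\le\Phi(\theta)$, this is at most $(1+o(1))\,\omega(\delta)^2$.

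For (2), let $n=n_\tau$. If $b\le(1+\tau)\theta$, Lemma 13 bounds the squared error by $\Phi(\theta)+\theta\bar\delta^2=\omega(\bar\delta)^2$. Otherwise $b>2\theta$, and Lemma 14 bounds it by $\sup_m\varphi(\sigma_m)^2w_n(\sigma_m)$. For $z\le1$,
$$w_n(\sigma)\le(1+z)^{-1}\le1-z/2\le1-\theta\sigma^2,$$
so these singular values contribute at most $\Phi(\theta)$ to the supremum. Those with $z>1$ contribute $o(\Phi(\theta))$, by (5.2) and (5.4). Hence the error is at most $\omega(\bar\delta)$ for small $\delta$.

Under (H), Lemma 3 shows that Case I holds for all small $\delta$ with one constant $c$. This proves (3).

*Case II: $\Phi(\theta)/\varphi(t)^2\to0$.* Every singular value $\sigma<t$ satisfies
$$(\sigma/t)^{2N}(1-\sigma^2/t^2)\le\Phi(\theta)/\varphi(t)^2.$$
So the spectrum has a wide gap below $t$. Call a singular value *low* if $\sigma<t/2$ and *high* otherwise. The high ones satisfy $\sigma\ge(1-o(1))t$. The largest low one is $\sigma_*=t/g$, where $g\to\infty$, and
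$$\varphi(\sigma_*)^2\le\Phi(\theta)/(1-g^{-2}). \tag{5.5}$$
Let $h_{\rm low}$ and $h_{\rm high}$ be the corresponding orthogonal parts of $x_n^\delta-x^\dagger$, and put $b_*=\theta\sqrt g$.

Suppose that $b\le2b_*$. By (2.2) and Lemma 12(1), $|h|\le|f|+b\sigma|\xi|$. Therefore
$$\|h_{\rm low}\|\le\varphi(\sigma_*)+2\delta\sqrt{\theta/g}\le\sqrt{\Phi(\theta)}+o(\omega(\bar\delta)). \tag{5.6}$$

Suppose that $b\ge b_*$. For high $\sigma$ and large $g$ we have $z\ge\sqrt g\,(\sigma/t)^2\ge1$, and hence $\sigma/\sigma_*=g\sigma/t\le8z^2$. By (5.2) and (5.5), uniformly over high $\sigma$,
$$\varphi(\sigma)^2w_n(\sigma)\le\varphi(\sigma_*)^2(8z^2)^{2N}w_n(\sigma)=o(\Phi(\theta)). \tag{5.7}$$

For (1), choose $n$ with $b_*\le b(n)\le2b_*$, which is possible by (5.1). From (2.2), (5.7) and $p_n^2\le w_n$ we obtain
$$\|h_{\rm high}\|\le o\big(\sqrt{\Phi(\theta)}\big)+(1+o(1))\sqrt\theta\,\delta.$$
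Adding the square of this bound to the square of (5.6) proves (1).

For (2), let $n=n_\tau$. If $b\le b_*$, then $\|K(x_n^\delta-x^\dagger)\|\le\bar\delta$ gives $\|h_{\rm high}\|\le(1+o(1))\sqrt\theta\,\bar\delta$, and we conclude with (5.6) as before. If $b>b_*$, we apply Lemma 14, using $w_n\le1$ for the low singular values and (5.7) for the high ones. By (5.5), the squared error is at most $(1+o(1))\Phi(\theta)\le(1+o(1))\omega(\bar\delta)^2$. ∎

### 5.3 Optimality among adaptive methods

For $\tau=1$ the discrepancy principle gives $\omega(2\delta)$ in place of $\omega(\delta)$. Every method that adapts to higher smoothness has the same loss.

**Proposition 16.** *Let $\varphi$ and $N$ be as in Definition 2, and let $T$ be any method of optimal order on $\mathcal X_{\mu,1}$ for some $\mu>N$. Put $\delta_m=\varphi(1)\sigma_m^{N+1}/2$. Then*
$$\Delta(\delta,\mathcal X_\varphi,T)\ge(1-o(1))\,\omega(2\delta)$$
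*along $\delta=\delta_m$. Under (H) this holds as $\delta\to0$ without restriction.*

*Proof.* If $x\in\mathcal X_\varphi$ and $\|Kx\|\le2\delta$, the datum $Kx/2$ is admissible for both $x$ and $0$. The triangle inequality gives
$$\omega(2\delta)\le\Delta(\delta,\mathcal X_\varphi,T)+\Delta(\delta,\{0\},T).$$
The last term is $O(\delta^{\mu/(\mu+1)})$, since $0\in\mathcal X_{\mu,1}$. On the other hand, $\varphi(1)\sigma_m^Nv_m\in\mathcal X_\varphi$. Thus $\omega(2\delta)\ge c\delta^{N/(N+1)}$ for $\delta=\delta_m$, and under (H) for all small $\delta$. As $\mu>N$, the claim follows. ∎

**Corollary 17.** *For a method $T$, let*
$$C_{\nu,\rho}(T)=\limsup_{\delta\to0}\ \Delta(\delta,\mathcal X_{\nu,\rho},T)\,\rho^{-\frac1{\nu+1}}\delta^{-\frac\nu{\nu+1}}.$$
*Under the assumptions of Theorem 15, $C_{\nu,\rho}(D_\tau)=(1+\tau)^{\nu/(\nu+1)}$ for all $\nu,\rho>0$. Every method $T$ of optimal order on all Hölder sets satisfies $C_{\nu,\rho}(T)\ge2^{\nu/(\nu+1)}$ for all $\nu,\rho>0$.*

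*Proof.* Apply Theorem 15(2) and Proposition 16 with $\varphi(\sigma)=\rho\sigma^\nu$ and $N=\nu$, and use (1.4) with its equality case. ∎

**Remark 18.** The number of steps can be almost logarithmic. Lemma 12(1) gives $\sigma p_n(\sigma)\le1/(2\sqrt b)$. So for $\tau>1$ the iteration stops no later than the first sweep with $2(\tau-1)\delta\sqrt{b_j}\ge\|x^\dagger\|$. For $0<\lambda<1$, the choice $b_j=\exp(j^\lambda)$, $M_j=\lceil\log\log(j+2)\rceil$ satisfies (5.1). It gives $n_\tau=O(|\log\delta|^a)$ for every $a>1/\lambda$.

## Appendix A

**Proof of Lemma 12.** For $n=0$ statement (1) is trivial. Let step $n\ge1$ belong to sweep $j$, and regard all functions as functions of $z=b_j\sigma^2$. For $i\le j$ and $l\ge1$ put $t_{i,l}=a_{i,l}/b_j^l$ and $\varepsilon_i=1-b_{i-1}/b_i$. Telescoping and Bernoulli's inequality give
$$\sum_{i\le j}t_{i,l}=\frac1l,\qquad t_{i,l}\le\varepsilon_i\,\frac{b_i}{b_j}. \tag{A.1}$$
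Since $\varepsilon_i\to0$ and $b_j\to\infty$, it follows that $\max_{i\le j}t_{i,l}\to0$ as $j\to\infty$.

With $u=t_{i,l}z^l$, the function $q$ of step $(i,l)$ is
$$q=u\quad\text{(NSIWT)},\qquad q=\frac u{(1+u^{1/l})^l-u}\quad\text{(NSIFT)}.$$
In both cases $q\le u$, with equality for $l=1$. Also $q/u\to1$ as $u\to0$ with $l$ fixed.

(1) For $z<1$, (A.1) gives $-\log p_n\le\sum_{l\ge1}z^l/l=-\log(1-z)$. This is the lower bound. The steps $(i,1)$, $i\le j$, are among the first $n$ steps, so
$$\frac1{p_n}\ge\prod_{i\le j}(1+t_{i,1}z)\ge1+z+\frac12\Big(1-\sum_{i\le j}t_{i,1}^2\Big)z^2. \tag{A.2}$$
This implies the upper bound.

(2) Since $(1-z)_+\le p_n\le p_{n-1}$, it suffices to treat $p_{n-1}$. Fix $z$ and $l$, and choose $i_0$ such that $M_i\ge l$ for $i>i_0$. The steps $(i,l)$ with $i_0<i<j$ precede step $n$, and their weights $t_{i,l}$ add up to
$$\frac{b_{j-1}^l-b_{i_0}^l}{l\,b_j^l}\to\frac1l.$$
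As the largest weight tends to zero, the contribution of these steps to $-\log p_{n-1}$ tends to $z^l/l$. Hence $\liminf(-\log p_{n-1})\ge\sum_{l\le L}z^l/l$ for every $L$. So $p_{n-1}\to(1-z)_+$ for each fixed $z\ge0$. The functions are monotone and the limit is continuous, so the convergence is uniform on bounded intervals.

To control large $z$, fix an integer $L>A$. The weights $t_{i,1}$, $i<j$, have sum tending to $1$ and maximum tending to $0$. For large $j$ they can therefore be divided into $L$ groups, each with sum at least $1/(2L)$. Thus $p_{n-1}\le(2L/z)^L$ for all $z>0$. Together with the uniform convergence on bounded intervals, this proves (2).

(3) For large $j$, (A.2) gives $1/p_n\ge1+z+z^2/4$. Let step $n$ be $(j,l)$ and let $z\le2$. By (A.1) and (5.1), for large $j$,
$$q_n\le\varepsilon_jz^l\le\varepsilon_j2^{M_j}z\le z/10.$$
Consequently
$$z(1+q_n)^2\le z+z^2/4\le(1-p_n)/p_n.$$
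Multiplying by $p_n^2$ and using $p_{n-1}=(1+q_n)p_n$ completes the proof. ∎
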